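\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\Val}{Val}
\DeclareMathOperator{\aVal}{aVal}
\DeclareMathOperator{\cVal}{cVal}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\gap}{gap}
\newcommand{\Rp}{\mathrm{Reg}_{\mathrm{pure}}}
\newcommand{\Rr}{\mathrm{Reg}_{\mathrm{rand}}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\phi}{\varphi}

\title{Beyond Pure Strategies: Sharp Limits of Randomization\\ for Regret and Competitive Ratio in Turn-Based Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Admissible strategies let a system profit from an environment that is not hostile. They can also be reckless, and regret has been proposed as a way to choose among them. Unlike worst-case cost, regret can be lowered by randomizing. We determine by how much. We consider finitely branching turn-based games of perfect information, with chance moves and an unrestricted environment. The payoff is either a bounded nonnegative Borel function, or the total cost of reaching a goal in a finite graph with positive-cost cycles and finite worst-case value. We prove that the optimal regret of pure strategies is at most $\ee\approx2.718$ times that of randomized strategies. The same theorem covers competitive ratios when the best-case cost is positive: if a randomized strategy has ratio $\rho=1/(1-(\kappa-1)\kappa^{-\kappa/(\kappa-1)})$, then pure strategies come arbitrarily close to ratio $\kappa$, which grows as $\rho\ln\rho$. Both bounds are sharp. For such reachability games without chance, we compute a memoryless admissible winning strategy of optimal pure regret with a near-linear number of arithmetic operations, where the previous algorithm was pseudo-polynomial. In contrast, computing the optimal randomized regret is PSPACE-hard, even in acyclic games without chance.
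\end{abstract}

\section{Introduction}

Reactive synthesis models a controller as a strategy in a game between a System (Sys) and an Environment (Env). The classical goal is to minimize the worst-case cost. This is a poor guide when Env is a person or another robot with unknown aims, because it ignores all help that Env might give. \emph{Admissibility}~\cite{berwanger,brenguier} asks instead that no other strategy be always as good and sometimes better. Muvvala, Ho and Lahijanian~\cite{source} studied admissibility in quantitative reachability games with no assumption on Env. They found that it permits excessive optimism, and introduced \emph{admissible winning} strategies in response. They closed by proposing regret minimization as the next step. The regret of a strategy is the most it can pay beyond the cost of a best response to the actual behavior of Env.

Consider a robot that needs a tool. It can fetch the tool at cost $10$, or ask a human for it at cost $1$, as often as it likes. The human may hand the tool over or decline. Every deterministic strategy has regret at least $9$, since the human might have agreed just when the robot stopped asking. A robot that chooses at random when to stop can keep its expected regret below $3.5$. Thus, once regret is the criterion, the customary restriction to deterministic (\emph{pure}) strategies has a price. The algorithms for regret in graph games~\cite{filiot,hunter17,hunter16,cadilhac,muvvala22} all make this restriction. To our knowledge, no bound on its price was known, even for finite game trees.

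This paper determines the price exactly. One might expect it to grow with the number of options or the length of the game, and with simultaneous moves it is indeed unbounded. We show that in turn-based games it is at most $\ee$, whatever the size of the game, and even with chance moves and infinite plays. The retry game above, with a large fetching cost, is a worst case. The bound is one end of a sharp trade-off curve, which also gives the largest possible gap between pure and randomized competitive ratios.

Our contributions are threefold.
\begin{enumerate}
\item[(i)] We prove the factor $\ee$ and the whole curve (Theorem~\ref{thm:main}) and show that they are sharp (Theorem~\ref{thm:sharp}). The bounds hold for all bounded nonnegative Borel payoffs, and for quantitative reachability games with finite worst-case value.
\item[(ii)] For such reachability games without chance, we answer the question of~\cite{source}. Some memoryless admissible winning strategy has optimal pure regret, and it can be found with $O((|V|+|E|)\log|V|)$ arithmetic operations (Theorem~\ref{thm:synth}). By (i), it is within a factor $\ee$ of every randomized strategy.
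\item[(iii)] We show that computing the optimal randomized regret is PSPACE-hard, already in acyclic games without chance (Theorem~\ref{thm:hard}).
\end{enumerate}

\paragraph{Related Work.}
Filiot, Le Gall and Raskin~\cite{filiot} compute the optimal pure regret of a weighted reachability game in pseudo-polynomial time, by storing the accumulated cost and the best missed alternative in the state. Muvvala, Amorese and Lahijanian~\cite{muvvala22} apply this approach to manipulation. Hunter, P\'erez and Raskin treat mean-payoff~\cite{hunter17} and discounted~\cite{hunter16} objectives. For discounted games, it is optimal to play optimistically and then switch to worst-case play once the gap between the two values is small~\cite{hunter16}, and such strategies can be chosen admissible~\cite{cadilhac}. We take this switching rule from those papers. What Section~\ref{sec:synth} adds is that for total cost the rule needs no memory and its threshold can be found quickly. Recently, Muvvala and Lahijanian~\cite{muvvala26} proposed a different memoryless refinement of admissibility, based on ranked objectives instead of regret.

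The benefit of randomization is known for particular problems. The constant $\ee$ and the exponential stopping rule behind our extremal examples come from ski rental~\cite{karlin}, and the same constant appears in minimax-regret pricing~\cite{bergemann}. In robust Markov decision processes, randomized policies are known to be needed for minimax regret~\cite{xu,rigter}.

The general results closest to ours concern other models. For one-shot combinatorial optimization, Mastin, Jaillet and Chin~\cite{mastin} bound the ratio of pure to randomized regret by the number of scenarios. For interval uncertainty they obtain the factor $2$, using the midpoint algorithm of~\cite{kasperski}. For online algorithms, Ben-David et al.~\cite{bendavid} turn a ratio $\rho$ against adaptive online adversaries into a deterministic ratio $\rho^2$. There the algorithm and its benchmark serve the same requests. In a game they face the same Env \emph{strategy}, which may answer different moves differently.

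\section{Problem Formulation}

\subsection{Turn-Based Games and Strategies}

\begin{definition}[Turn-Based Game]
A \emph{game} is a finitely branching tree with root $h_0$, whose nodes are called \emph{histories}. Each inner node belongs to Sys, to Env, or to chance. A chance node assigns positive probabilities to its children. A \emph{play} is a maximal path. A Borel function $\Val$ maps plays to $[0,\infty]$, and Sys wants it to be small.
\end{definition}

\begin{definition}[Quantitative Reachability Game]
A \emph{quantitative reachability game} is the unfolding of a finite directed graph $(V,E)$ from a state $v_0$. Plays end at a set $V_f$ of goal states. Every other state has an outgoing edge and belongs to Sys, Env or chance. Edges have nonnegative costs, and every cycle has positive total cost. The payoff of a play is its total cost, which is infinite if it never reaches $V_f$.
\end{definition}

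The games of~\cite{source} are the chance-free case in which the players alternate, Sys edges have positive integer costs, and Env edges are free.

A \emph{randomized strategy} $\sigma$ assigns to each Sys history a distribution on its children. A \emph{pure strategy} $\pi$ assigns a single child. An Env strategy $\tau$ assigns a child to each Env history, without any restriction. We write $\Val_h(\sigma,\tau)$ for the expected payoff when play starts at $h$. This payoff includes the cost of $h$ itself. We omit $h$ at the root.

\begin{definition}[Values]
The \emph{best-response}, \emph{cooperative} and \emph{adversarial} values are
\begin{align*}
\opt_h(\tau)&=\inf_\pi\Val_h(\pi,\tau), & \cVal(h)&=\inf_\tau\opt_h(\tau),\\
\aVal(h,\sigma)&=\sup_\tau\Val_h(\sigma,\tau), & \aVal(h)&=\inf_\pi\aVal(h,\pi).
\end{align*}
We also write $\cVal(h,\sigma)=\inf_\tau\Val_h(\sigma,\tau)$.
\end{definition}

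A best response knows $\tau$ but not the future chance moves. A randomized strategy is a mixture of pure ones, so $\cVal(h)\le\opt_h(\tau)\le\Val_h(\sigma,\tau)$. Clearly $\opt_h(\tau)\le\aVal(h)$.

\begin{definition}[Standard Game]
A game is \emph{standard} if $\aVal(h_0)<\infty$ and $\aVal(h)\le\aVal(h,\sigma)$ for every history $h$ and randomized strategy $\sigma$.
\end{definition}

The second condition says that randomization does not improve the worst case.

\begin{lemma}\label{lem:standard}
Every game with a bounded payoff is standard. So is every quantitative reachability game with $\aVal(h_0)<\infty$.
\end{lemma}

Thus finite game trees with finite payoffs are covered. So are mean-payoff, discounted and parity objectives on finite stochastic arenas, written as nonnegative costs. If Sys cannot force the goal in a reachability game, we can make the game standard by letting Sys give up for a finite penalty.

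\subsection{Regret and Admissibility}

\begin{definition}[Regret]
For $\alpha\ge1$, let
\[
\reg_\alpha(\sigma)=\sup_\tau\bigl(\Val(\sigma,\tau)-\alpha\opt(\tau)\bigr).
\]
The \emph{regret} of $\sigma$ is $\reg(\sigma)=\reg_1(\sigma)$. We call $\sigma$ \emph{$\alpha$-competitive} if $\reg_\alpha(\sigma)\le0$. The infima of $\reg$ over pure and over randomized strategies are $\Rp$ and $\Rr$.
\end{definition}

Letting Env randomize would change nothing, because $\Val(\sigma,\tau)$ is linear and $\opt(\tau)$ is concave in mixtures of Env strategies.

\begin{problem}\label{prob:gap}
Find the best bounds on the regret and competitive ratio of pure strategies, in terms of those of randomized strategies, that hold in all standard games.
\end{problem}

\begin{definition}[Admissible Winning Strategy~\cite{source}]
In a chance-free quantitative reachability game, a pure strategy $\pi$ is \emph{admissible} if no pure $\pi'$ satisfies $\Val(\pi',\tau)\le\Val(\pi,\tau)$ for all $\tau$, with strict inequality for some $\tau$. It is \emph{admissible winning} if, in addition, $\aVal(h,\pi)<\infty$ at every history $h$ consistent with $\pi$ that has $\aVal(h)<\infty$.
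\end{definition}

\begin{problem}\label{prob:synth}
Given a chance-free quantitative reachability game with $\aVal(h_0)<\infty$, synthesize an admissible winning strategy of regret $\Rp$.
\end{problem}

Section~\ref{sec:main} solves Problem~\ref{prob:gap}, and Section~\ref{sec:synth} solves Problem~\ref{prob:synth}. All proofs are in the Appendix. They use no result of~\cite{source}.

\section{The Power of Randomization}\label{sec:main}

\subsection{Pure Strategies are Nearly Optimal}

For $\kappa\ge1$, put
\[
\lambda=\kappa-1,\qquad \mu=\kappa^{-\kappa/(\kappa-1)},\qquad \rho=\rho(\kappa)=\frac1{1-\lambda\mu},
\]
with $\mu=1/\ee$ at $\kappa=1$. The derivative of $\ln(\lambda\mu)$ is $(\ln\kappa)/\lambda^2$, and $1-\lambda\mu\sim(\ln\kappa)/\kappa$ as $\kappa\to\infty$. Hence $\rho$ increases continuously from $1$ to $\infty$, and $\kappa\sim\rho\ln\rho$.

\begin{theorem}\label{thm:main}
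Let $\sigma$ be a randomized strategy in a standard game, and let $\kappa\ge1$. For every real number
\[
R>\frac{\reg_\rho(\sigma)}{\rho\mu}
\]
there is a pure strategy $\pi$ with $\reg_\kappa(\pi)\le R$.
\end{theorem}

Taking $\kappa=1$ gives the first part of the next corollary. Taking $R=\varepsilon\cVal(h_0)$ gives the second.

\begin{corollary}\label{cor:main}
In every standard game:
\begin{enumerate}
\item[(a)] $\Rr\le\Rp\le\ee\cdot\Rr$.
\item[(b)] If $\cVal(h_0)>0$ and some randomized strategy is $\rho(\kappa)$-competitive, then for every $\varepsilon>0$ some pure strategy is $(\kappa+\varepsilon)$-competitive.
\end{enumerate}
\end{corollary}

The pure strategy follows cooperatively optimal moves for a while, and then switches to worst-case play. The difficulty is to decide when to switch. Switching early wastes help that Env might have given. Switching late can make an option that was declined long ago look much better. Moreover, a chance move forces us to divide the allowed regret among its outcomes. We let $\sigma$ guide these decisions through a potential function.

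\subsection{Weights of a Randomized Strategy}

Fix $\kappa$, and fix $\sigma$ with $\reg_\rho(\sigma)<\infty$. Let $q_h$ be $1/\rho$ times the product of the probabilities that $\sigma$ gives to the Sys moves along $h$. Put $M_h=1-q_h$, and note that
\begin{equation}\label{eq:M}
M_h\ge M_{h_0}=\lambda\mu .
\end{equation}
With the convention $0\cdot\infty=0$, define
\[
X_h=q_h\aVal(h,\sigma),\qquad F_h=\sup_\tau\bigl(q_h\Val_h(\sigma,\tau)-\opt_h(\tau)\bigr),\qquad B_h=X_h-F_h .
\]
Informally, $X_h$ is what Env can charge $\sigma$ below $h$ when the best response goes elsewhere. The number $F_h$ is the contribution to regret when the best response passes through $h$. For a real \emph{level} $b$, we combine them into the \emph{weight}
\[
W_h(b)=\max\{X_h-q_hb,\ F_h+M_hb\}.
\]
The first term is the maximum exactly when $b\le B_h$.

\begin{lemma}\label{lem:weights}
Every $X_h$ is finite, and $F_h$ and $B_h$ are finite if $q_h>0$. For all $h$ and $b$,
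\begin{equation}\label{eq:W}
W_h(b)\ge\max\bigl\{0,\ q_h(\aVal(h,\sigma)-b),\ M_h(b-\cVal(h))\bigr\}.
\end{equation}
Suppose that $q_h>0$ and $b\le B_h$, and let $h_i$ range over the children of $h$.
\begin{enumerate}
\item[(a)] At an Env node, $W_{h_i}(b)\le W_h(b)$ for all $i$.
\item[(b)] At a chance node with probabilities $p_i$, the levels $b_i=b+B_{h_i}-B_h$ satisfy $\sum_ip_ib_i=b$ and $\sum_ip_iW_{h_i}(b_i)=W_h(b)$.
\item[(c)] At a Sys node, $\sum_iq_{h_i}=q_h$ and $\sum_iW_{h_i}(b)=W_h(b)$.
\end{enumerate}
\end{lemma}

\subsection{A Potential Function}

Put $k=1/\kappa$ and $\theta=1-k$. For $s\in[0,1]$ let
\[
\phi(s)=(1-\theta s)^{1/\theta},\qquad\text{read as $\ee^{-s}$ when $\theta=0$.}
\]
Then $\phi(1)=\mu$ and $1-s\le\phi(s)\le\ee^{-s}$. A reader interested only in regret may set $\kappa=k=\rho=1$ and $\lambda=\theta=0$ throughout. For $M,w\ge0$ and $y\in[0,1)$, define
\[
P(M,w)=\max_{0\le s\le1}\frac{w+(1-s)M}{\phi(s)},\qquad K(y)=\frac{1-y}{\phi(y)} .
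\]
The function $K$ is continuous and strictly decreasing, with $K(0)=1$. The function $P$ is continuous, subadditive, and strictly increasing in $w$. The derivative in $s$ of the quotient defining $P$ has the sign of $w-ksM$. So the maximum is attained at
\[
t(M,w)=\min\{1,\kappa w/M\},\qquad\text{read as $1$ when $M=0$.}
\]

The next inequality is the core of the proof. It describes a Sys move at which $\sigma$ diverts mass $m$ away from the cooperatively optimal child. The number $d$ measures how attractive the best declined child is.

\begin{lemma}\label{lem:key}
Let $\lambda\mu\le M\le M'\le1$ and $w,w',d\ge0$. Put $m=M'-M$ and $t=t(M',w')$. Suppose that $P(M,w)<1$ and
\begin{subequations}
\begin{align}
w'&\ge kdM',\label{eq:ha}\\
w-w'&\ge m(1-t),\label{eq:hb}\\
w-w'&\ge kd(1-m).\label{eq:hc}
\end{align}
\end{subequations}
Then $P(M',w')\le P(M,w)$, $\ d<1/2$, and $P(M',w')<K(d)$.
\end{lemma}

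\subsection{Construction of the Pure Strategy}\label{ssec:construction}

\begin{definition}[Label]
A \emph{label} at $h$ is a triple $(b,D,y)$ with $b\in\mathbb R$, $D>0$, $y\in(0,1)$ and
\[
P\bigl(M_h,\,W_h(b)/D\bigr)<K(y).
\]
It is \emph{normal} if $b\le B_h$. Its \emph{cost promise} is $U=b+(1-y)D$, and its \emph{regret promise} is $R=D-\lambda b$.
\end{definition}

\begin{lemma}\label{lem:labels}
Let $(b,D,y)$ be a label at $h$, with promises $U$ and $R$.
\begin{enumerate}
\item[(a)] We have $q_h>1-K(y)>0$, $\ \aVal(h)\le\aVal(h,\sigma)<U$, and $\lambda\cVal(h)+R>0$.
\item[(b)] There is a normal label at $h$ with the same $y$ and $R$, and with cost promise at most $U$.
\item[(c)] Suppose the label is normal and $\aVal(h)\ge\kappa\cVal(h)+R$. Then $h$ is not a leaf, and we can place normal labels as follows, each with third entry at least $y$.
\begin{itemize}
\item At an Env node, every child gets a label, with $U_i\le U$ and $R_i=R$.
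\item At a chance node, every child gets a label, with $\sum_ip_iU_i\le U$ and $\sum_ip_iR_i=R$.
\item At a Sys node, one child $h'$ gets a label, with $U'\le U$ and $R'=R$. Moreover, $U'\le\kappa\cVal(h_j)+R$ for every other child $h_j$.
\end{itemize}
\end{enumerate}
\end{lemma}

We start with a normal label at the root and pass labels downwards. A labeled history $h$, with promises $U_h$ and $R_h$, is \emph{stopping} if $\aVal(h)<\kappa\cVal(h)+R_h$. From there on, $\pi$ follows a pure strategy with
\begin{equation}\label{eq:stop}
\aVal(h,\pi)\le\min\{U_h,\ \kappa\cVal(h)+R_h\}.
\end{equation}
Such a strategy exists because both numbers exceed $\aVal(h)$. No labels are placed below a stopping history. At every other labeled history we apply Lemma~\ref{lem:labels}(c), and at Sys nodes $\pi$ moves to the labeled child. The Appendix shows that $\pi$ keeps both promises, including on plays that never stop.

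\subsection{The Bounds are Sharp}

\begin{theorem}\label{thm:sharp}
Fix $\kappa\ge1$. The following examples exist among acyclic chance-free quantitative reachability games, as $n\to\infty$.
\begin{enumerate}
\item[(a)] Games in which every pure $\pi$ has $\reg_\kappa(\pi)\ge n-O(1)$, while some randomized $\sigma$ has $\reg_\rho(\sigma)=(\rho\mu+o(1))n$.
\item[(b)] If $\kappa>1$, games in which no pure strategy is $\kappa'$-competitive for any $\kappa'<\kappa$, while some randomized strategy is $(\rho+o(1))$-competitive.
\end{enumerate}
\end{theorem}

Hence neither the factor in Theorem~\ref{thm:main} nor any point of the curve $\rho(\kappa)$ can be improved. Table~\ref{tab:curve} lists some values.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
Optimal pure ratio $\kappa$ & $1$ & $2$ & $3$ & $10$ & $100$\\
\midrule
Infimum over games of the randomized ratio, $\rho(\kappa)$ & $1$ & $4/3$ & $1.63$ & $3.30$ & $18.2$\\
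\bottomrule
\end{tabular}
\caption{The largest possible benefit of randomization for competitive ratios (decimals rounded).}
\label{tab:curve}
\end{table}

\section{Regret-Minimizing Admissible Winning Strategies}\label{sec:synth}

In this section, games are chance-free quantitative reachability games with $\aVal(h_0)<\infty$. We write $\aVal(v)$ and $\cVal(v)$ for the values of the game started at state $v$. We call $\pi$ \emph{winning} if $\aVal(h_0,\pi)<\infty$.

\subsection{Threshold Strategies}

Let $\gap(v)=\aVal(v)-\cVal(v)$, read as $\infty$ if $\aVal(v)=\infty$. The gap of a history is the gap of its last state. An edge from $v$ to $u$ of cost $C$, with $\aVal(v)<\infty$, is \emph{safe} if $C+\aVal(u)\le\aVal(v)$. At such states, all Env edges are safe, and so is at least one edge of each Sys state.

Let $\pi_c$ be a memoryless strategy that follows cheapest paths to $V_f$. Let $\pi_w$ be a memoryless strategy that follows cheapest paths to $V_f$ among those made of safe edges. Each is arbitrary where no such path exists.

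\begin{definition}[Threshold Strategy]
For a real $g\ge0$, the strategy $\pi_g$ plays $\pi_w$ at states of gap at most $g$, and $\pi_c$ at all other states.
\end{definition}

The gap never increases along a safe edge. So $\pi_g$ never switches back from $\pi_w$ to $\pi_c$, although it has no memory.

Let $\ell(g)$ be the regret that $\pi_g$ incurs through its optimistic moves, defined as follows. If $\pi_g$ is not winning, then $\ell(g)=\infty$. Otherwise $\ell(g)$ is the maximum of $0$ and all numbers
\[
\aVal(v,\pi_g)-C-\cVal(u),
\]
where $v$ is a Sys state of gap greater than $g$ that is reachable under $\pi_g$, and $(v,u)$ is an edge of cost $C$ that $\pi_g$ does not take.

\begin{lemma}\label{lem:threshold}
For all $g\ge0$:
\begin{enumerate}
\item[(a)] $\reg(\pi_g)\le\max\{g,\ell(g)\}$.
\item[(b)] $\ell$ is nonincreasing, and if some pure strategy has regret at most $g$, then $\ell(g)\le g$.
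\item[(c)] If $\pi_g$ is winning, then it is admissible winning.
\end{enumerate}
\end{lemma}

\subsection{Strategy Synthesis}

The algorithm computes $\aVal$, $\cVal$, $\pi_c$ and $\pi_w$, and sorts the set $\Gamma$ of finite gaps. It then finds by binary search a threshold $g\in\Gamma$ that minimizes $\max\{g,\ell(g)\}$, and returns $\pi_g$. It needs no budget and no unrolling of the graph.

\begin{theorem}\label{thm:synth}
Given a chance-free quantitative reachability game with $\aVal(h_0)<\infty$, the algorithm returns a memoryless admissible winning strategy of regret $\Rp$. It uses $O((|V|+|E|)\log|V|)$ arithmetic operations and comparisons. The regret of this strategy is at most $\ee$ times that of every randomized strategy.
\end{theorem}

The randomized optimum itself is much harder to compute.

\begin{theorem}\label{thm:hard}
For acyclic chance-free quantitative reachability games with integer costs written in binary, deciding whether $\Rr$ is at most a given rational number is PSPACE-hard. So is computing $\Rr$ within additive error $1$. This holds even if the players alternate, Sys edges have positive costs and Env edges are free.
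\end{theorem}

\section{Illustrative Examples}

\paragraph{Asking for a Tool.}
In the example of the introduction, the robot's state has gap $9$. Smaller thresholds make the robot ask forever, so the algorithm tells it to fetch at once, with regret $9$. Now let the robot fetch after at most $j$ refusals with probability $0.9^{\,9-j}$, for $j=0,\dots,9$. The computation in the proof of Theorem~\ref{thm:sharp} shows that its regret is $9\cdot0.9^9<3.49$. With fetching cost $n+1$, the ratio of the two regrets becomes $(1+1/n)^n$.

\paragraph{Limited Optimism.}
Change the game so that the first refusal forces a detour of cost $8$. After the detour, fetching costs $4$ and each further request costs $1$. The worst-case optimal strategy fetches at once and has regret $9$. The fully optimistic strategy keeps asking and may never finish. The two states where the robot has a choice have gaps $9$ and $3$, and $\ell(3)=13-10=3$. So the algorithm returns $\pi_3$, which asks once and fetches after a refusal. Its regret is $3$.

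\paragraph{Simultaneous Moves.}
Theorem~\ref{thm:main} needs Env to see the moves of Sys. Suppose Sys picks one of $n\ge2$ doors while Env simultaneously blocks one, and Sys pays $1$ if its door is blocked. Every pure strategy has regret $1$, and the uniform strategy has regret $1/n$.

\section{Conclusion}

In standard turn-based games, randomization lowers regret by at most a factor $\ee$, and lowers a competitive ratio $\kappa$ to no less than $\rho(\kappa)$. Both limits are sharp. In chance-free reachability games, a memoryless admissible winning strategy achieves the regret guarantee and is cheap to compute. With chance moves, our theorem gives existence only, and we do not know whether a pure strategy with the same guarantee can be found in polynomial time. We also leave open the exact complexity of $\Rr$ in chance-free games.

\appendix
\section{Appendix - Proofs}

We repeatedly use the fact that a strategy can be chosen independently on disjoint subtrees.

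\subsection{Proof of Lemma~\ref{lem:standard}}

\begin{proof}
Finitely branching turn-based stochastic games with bounded Borel payoffs are determined in pure strategies~\cite{martin,maitra}. That is, $\aVal(h)=\sup_\tau\opt_h(\tau)$. Since $\opt_h(\tau)\le\Val_h(\sigma,\tau)$, the first claim follows.

In a reachability game, let $a_n(v)$ be the optimal worst-case expected cost of the first $n$ moves from $v$. By backward induction, $a_n(v)$ is a lower bound on the worst-case cost of every randomized strategy from $v$. The numbers $a_n(v)$ increase to a limit $a(v)$. As the graph is finite, $a$ satisfies the one-step optimality equations. Let Sys always take an edge that attains the minimum in these equations. By induction, the expected cost of any finite number of moves is at most $a(v)$, and so is the expected total cost. Hence this pure strategy is at least as good in the worst case as every randomized strategy.
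\end{proof}

\subsection{Proof of Lemma~\ref{lem:weights}}

\begin{proof}
We have $\aVal(h_0,\sigma)\le\rho\aVal(h_0)+\reg_\rho(\sigma)<\infty$. If $q_h>0$, then $h$ has a fixed positive probability under $\sigma$ and any $\tau$ that follows $h$. Payoffs are nonnegative, so $\aVal(h,\sigma)<\infty$. As $\opt_h(\tau)\le\aVal(h,\sigma)$, the numbers $X_h$, $F_h$ and $B_h$ are finite.

If $q_h=0$, then $W_h(b)=\max\{0,b-\cVal(h)\}$, and \eqref{eq:W} holds. Let $q_h>0$. The second term in \eqref{eq:W} is $X_h-q_hb$. From $\Val_h(\sigma,\tau)\ge\opt_h(\tau)$ we get $F_h\ge-M_h\cVal(h)$, which gives the third term. One of these two terms is nonnegative, because $\aVal(h,\sigma)\ge\cVal(h)$.

(a) At an Env node, $q_{h_i}=q_h$, $X_{h_i}\le X_h$ and $F_{h_i}\le F_h$.

(b) At a chance node, $q_{h_i}=q_h$. The numbers $X_h$ and $F_h$, and therefore $B_h$, are the averages of their values at the children. Also $b_i\le B_{h_i}$, so $W_{h_i}(b_i)=X_{h_i}-q_hb_i$. Now take the average.

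(c) At a Sys node, $q_h\Val_h(\sigma,\tau)=\sum_iq_{h_i}\Val_{h_i}(\sigma,\tau)$ and $\opt_h(\tau)=\min_i\opt_{h_i}(\tau)$. Choosing $\tau$ separately below each child gives
\[
X_h=\sum_iX_{h_i},\qquad F_h=\max_i\Bigl(F_{h_i}+\sum_{j\ne i}X_{h_j}\Bigr).
\]
Hence $B_h=\min_iB_{h_i}$. So $b\le B_{h_i}$ and $W_{h_i}(b)=X_{h_i}-q_{h_i}b$ for every $i$. Now take the sum.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}

\begin{proof}
Write $P'=P(M',w')$. By \eqref{eq:hb},
\[
P'=\frac{w'+(1-t)M'}{\phi(t)}\le\frac{w+(1-t)M}{\phi(t)}\le P(M,w).
\]

Next, $\mu/k\le\ee^{-k}\le1/(1+k)$, because $\mu/k=(1-\theta)^{k/\theta}$ for $\theta>0$ and $\mu=1/\ee$ for $\theta=0$. Since $k\lambda=1-k$, we obtain
\[
k(1+M)\ge k+(1-k)\mu\ge2\mu .
\]
Taking $s=1$ in $P(M,w)<1$ gives $w<\mu$. Inequality \eqref{eq:hc} says that $w\ge w'-kdM'+kd(1+M)$. Together with \eqref{eq:ha}, this yields
\begin{equation}\label{eq:strip}
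0\le w'-kdM'<\mu(1-2d).
\end{equation}
In particular $d<1/2$.

We use two identities. For $x\in[0,1]$,
\begin{equation}\label{eq:ray}
P(M',kxM')=\frac{M'(1-\theta x)}{\phi(x)} .
\end{equation}
If $s=x+d-\theta xd\le1$, then
\begin{equation}\label{eq:mult}
1-\theta s=(1-\theta x)(1-\theta d)\quad\text{and}\quad\phi(s)=\phi(x)\phi(d).
\end{equation}
Let $t_0=(1-d)/(1-\theta d)\le1$. This is the value of $x$ for which $s=1$.

\paragraph{Case I: $t\ge t_0$.}
Write $w'=kt_0M'+z$ with $z\ge0$, and put $A=kM'/(1-\theta d)$. By subadditivity, \eqref{eq:ray} and \eqref{eq:mult},
\[
P'\le P(M',kt_0M')+P(0,z)=\frac{\phi(d)A+z}{\mu}.
\]
We have $(t_0-d)(1-\theta d)=1-2d+\theta d^2\ge1-2d$. So \eqref{eq:strip} gives $(1-2d)A+z<\mu(1-2d)$. Since $1-2d\le\phi(d)$,
\[
P'\le\frac{\phi(d)}{\mu}\Bigl(A+\frac z{1-2d}\Bigr)<\phi(d).
\]
Finally, $\phi(d)^2\le\ee^{-2d}\le1/(1+2d)\le1-d$ for $d\le1/2$. Thus $\phi(d)\le K(d)$.

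\paragraph{Case II: $t<t_0$.}
Now $M'>0$ and $w'=ktM'$, and \eqref{eq:ha} gives $d\le t$. Put
\[
s=t+d(1-\theta t)<1,\qquad \omega=\frac{s-t}{1-t+kd}\in[0,1].
\]
We have $\omega\ge d$, because $1-\theta t=1-t+kt\ge1-t+kd$. Adding $\omega$ times \eqref{eq:hc} to $1-\omega$ times \eqref{eq:hb} gives
\[
w-w'\ge\omega kd+m(1-s)\ge kd^2+m(1-s).
\]
Therefore, by \eqref{eq:ray},
\[
w+(1-s)M\ge w'+(1-s)M'+kd^2=(1-d)(1-\theta t)M'+kd^2=(1-d)\phi(t)P'+kd^2 .
\]
Divide by $\phi(s)=\phi(t)\phi(d)$ and use $\phi(t)\le\phi(d)$:
\begin{equation}\label{eq:upper}
1>P(M,w)\ge K(d)P'+\frac{kd^2}{\phi(d)^2}.
\end{equation}
The function $\phi^2$ has value $1$ and derivative $-2$ at $0$. Its second derivative on $[0,1]$ is at most $2(2-\theta)=2(1+k)$. Hence $\phi(d)^2\le(1-d)^2+kd^2$, that is,
\[
1\le K(d)^2+\frac{kd^2}{\phi(d)^2}.
\]
Comparing this with \eqref{eq:upper} gives $P'<K(d)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:labels}}

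\begin{proof}
Write $q$, $M$, $W$ and $c$ for $q_h$, $M_h$, $W_h(b)$ and $\cVal(h)$, and put $w=W/D$. The label condition says that
\begin{equation}\label{eq:label}
w+(1-s)M<K(y)\phi(s)\qquad\text{for all }s\in[0,1].
\end{equation}

(a) Taking $s=0$ gives $M<K(y)$, which is the first claim. Taking $s=y$ gives $w<(1-y)q$. By \eqref{eq:W}, $\aVal(h,\sigma)\le b+W/q<U$, and $\aVal(h)\le\aVal(h,\sigma)$ because the game is standard. Taking $s=1$ gives $w<\mu$. If $b>c$, then \eqref{eq:M} and \eqref{eq:W} give $\lambda\mu(b-c)\le W<\mu D$. So in every case $\lambda(b-c)<D$, which is the third claim.

(b) Suppose that $x=b-B_h>0$. Then
\[
0\le W_h(B_h)=W-Mx\le wD-\lambda\mu x .
\]
The right side is less than $\mu(D-\lambda x)$, so $D-\lambda x>0$. It is also at most $w(D-\lambda x)$. Hence $(B_h,D-\lambda x,y)$ is a normal label. It has the same regret promise and a smaller cost promise.

(c) At a leaf, $\aVal(h)=c<\kappa c+R$ by (a). So $h$ is not a leaf. By (b), it is enough to place labels that need not be normal.

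\paragraph{Env node.}
By Lemma~\ref{lem:weights}(a), $(b,D,y)$ is a label at every child.

\paragraph{Chance node.}
Take the levels $b_i$ of Lemma~\ref{lem:weights}(b), and write $W_i=W_{h_i}(b_i)$. By continuity there is $w^+>w$ with $P(M,w^+)<K(y)$. Put $D_i=D+(W_i-W)/w^+$. Since $D>W/w^+$, we have $D_i>W_i/w^+\ge0$. So $(b_i,D_i,y)$ is a label at $h_i$. The $b_i$ average to $b$ and the $D_i$ average to $D$. Both promises are therefore preserved on average.

\paragraph{Sys node.}
Choose a child $h'$ with $\cVal(h')=c$, and let $h_j$ range over the other children. Put
\[
M'=M_{h'},\qquad w'=\frac{W_{h'}(b)}D,\qquad \beta=\frac{\kappa(b-c)}D,\qquad d=\max\Bigl(\{0\}\cup\Bigl\{\frac{\kappa(b-\cVal(h_j))}D\Bigr\}_j\Bigr).
\]
By Lemma~\ref{lem:weights}(c), $m=M'-M=\sum_jq_{h_j}$ and $w-w'=\sum_jW_{h_j}(b)/D$. Every term in the last sum is nonnegative. We check the hypotheses of Lemma~\ref{lem:key}.

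By \eqref{eq:W} at $h'$, we have $w'\ge k\beta M'$. Since $d\le\max\{0,\beta\}$, this gives \eqref{eq:ha}. It also gives $t=t(M',w')\ge\min\{1,\beta\}$.

The hypothesis $\aVal(h)\ge\kappa c+R$ can be written as $\aVal(h)-b\ge D(1-\beta)$. Also $\aVal(h_j,\sigma)\ge\aVal(h_j)\ge\aVal(h)$. So \eqref{eq:W} at $h_j$ gives
\[
W_{h_j}(b)/D\ge q_{h_j}\max\{0,1-\beta\}\ge q_{h_j}(1-t).
\]
Summing over $j$ gives \eqref{eq:hb}.

If $d=0$, then \eqref{eq:hc} is clear. Otherwise let $h_j$ attain the maximum that defines $d$. By \eqref{eq:W}, $W_{h_j}(b)/D\ge(1-q_{h_j})kd\ge(1-m)kd$, which gives \eqref{eq:hc}.

Lemma~\ref{lem:key} now shows that $P(M',w')$ is less than both $K(y)$ and $K(d)$. So $(b,D,\max\{y,d\})$ is a label at $h'$, with $R'=R$ and $U'\le U$. For every $j$,
\[
U'\le b+D-dD\le b+D-\kappa\bigl(b-\cVal(h_j)\bigr)=\kappa\cVal(h_j)+R. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

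\begin{proof}
The hypothesis on $R$ implies that $r=\reg_\rho(\sigma)$ is finite.

\paragraph{Step 1: the root label.}
At the root, $F_{h_0}=r/\rho$ and $M_{h_0}=\lambda\mu$. Put $b=B_{h_0}$ and $D=R+\lambda b$. Then
\[
0\le W_{h_0}(b)=r/\rho+\lambda\mu b<\mu D ,
\]
so $D>0$. Since $t(\lambda\mu,\mu)=1$, we have $P(\lambda\mu,\mu)=1$. Hence $P(M_{h_0},W_{h_0}(b)/D)<1$, and $(b,D,y_0)$ is a normal label for some small $y_0>0$. Its regret promise is $R$.

Construct $\pi$ as in Section~\ref{ssec:construction}. Third entries never decrease along the tree. So by Lemma~\ref{lem:labels}(a), every labeled history satisfies
\begin{equation}\label{eq:qlow}
q_h>1-K(y_0)>0 .
\end{equation}

\paragraph{Step 2: $\aVal(h,\pi)\le U_h$ at every labeled history $h$.}
Let $n$ exceed the depth of $h$. Let $\sigma_n$ play as $\pi$, except that it switches permanently to $\sigma$ at each labeled, non-stopping history of depth $n$. At such a history $h^*$, Lemma~\ref{lem:labels}(a) gives $\aVal(h^*,\sigma_n)\le U_{h^*}$. At stopping histories of depth at most $n$, the same bound holds by \eqref{eq:stop}. Backward induction with Lemma~\ref{lem:labels}(c) gives $\aVal(h,\sigma_n)\le U_h$.

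Fix $\tau$. Couple the plays of $\pi$ and $\sigma_n$ from $h$ by using the same chance outcomes for as long as they coincide. The plays can differ in only two ways.

First, the play of $\pi$ may reach a stopping history at a depth greater than $n$. The probability of this event tends to $0$ as $n\to\infty$.

Second, the play of $\pi$ may be labeled forever, and $\sigma$ may leave it after depth $n$. Along such a play, let $q_n$ be the value of $q$ at depth $n$. By \eqref{eq:qlow}, $q_n$ decreases to a limit $q_\infty>0$. Given the play, $\sigma$ leaves it after depth $n$ with probability $1-q_\infty/q_n$, which tends to $0$. By dominated convergence, the probability of this second event also tends to $0$.

So the two distributions on plays converge in total variation. For every $N$, the expectation of $\min\{\Val,N\}$ under $\pi$ and $\tau$ is therefore at most $U_h$. Letting $N\to\infty$ completes this step.

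\paragraph{Step 3: $\reg_\kappa(\pi)\le R$.}
Fix $\tau$ and a pure strategy $\pi'$. Let $A_n$ be the set of plays on which $\pi$ and $\pi'$ agree during the first $n$ moves. Let $\pi'_n$ play as $\pi'$, except that it follows $\pi$ after $n$ moves of agreement. We claim that
\begin{equation}\label{eq:induct}
\Val_h(\pi,\tau)\le\kappa\Val_h(\pi'_n,\tau)+R_h
\end{equation}
for every labeled history $h$ of depth at most $n$ that is consistent with $\pi'$. We use backward induction.
\begin{itemize}
\item If $h$ is stopping, then \eqref{eq:induct} follows from \eqref{eq:stop}.
\item If $h$ has depth $n$, then $\pi'_n=\pi$ below $h$. So \eqref{eq:induct} reads $0\le\lambda\Val_h(\pi,\tau)+R_h$, which holds by Lemma~\ref{lem:labels}(a).
\item Suppose that $h$ is a Sys node where $\pi$ moves to $h'$ and $\pi'$ moves to $h_j\ne h'$. By Step 2 and Lemma~\ref{lem:labels}(c), $\Val_h(\pi,\tau)\le U_{h'}\le\kappa\cVal(h_j)+R_h$. This implies \eqref{eq:induct}.
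\item Otherwise both strategies face the same distribution on the children, and $R_h$ is the average of the children's regret promises. So the induction hypothesis applies.
\end{itemize}

It remains to let $n\to\infty$. We have
\[
\Val(\pi'_n,\tau)=\E^{\pi',\tau}[\Val;\,A_n^c]+\E^{\pi,\tau}[\Val;\,A_n].
\]
The sets $A_n$ decrease to a set $A_\infty$, on which the two play distributions coincide. The first term converges to $\E^{\pi',\tau}[\Val;A_\infty^c]$ by monotone convergence. By Step 2, $\Val$ is integrable under $\pi$ and $\tau$. So the second term converges to $\E^{\pi,\tau}[\Val;A_\infty]=\E^{\pi',\tau}[\Val;A_\infty]$. Thus $\Val(\pi'_n,\tau)\to\Val(\pi',\tau)$, and \eqref{eq:induct} at the root gives
\[
\Val(\pi,\tau)\le\kappa\Val(\pi',\tau)+R .
\]
Since $\pi'$ and $\tau$ were arbitrary, $\reg_\kappa(\pi)\le R$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}
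The game has a parameter $z\ge1$ and stages $j=0,\dots,n$. It starts with a forced move of cost $z-1$. At stage $j$, Sys may \emph{stop} and reach the goal at cost $n+1+\lambda j$. If $j<n$, it may instead \emph{ask} at cost $1$. Env then either helps, which ends the game, or moves to stage $j+1$. So stopping at stage $j$ has total cost $z+n+\kappa j$, and being helped at stage $j$ has total cost $z+j$.

An Env strategy is described by the first stage $j<n$ at which it helps. We write $j=n$ if it never helps. Call this strategy $\tau_j$. In all cases $\opt(\tau_j)=z+j$.

A pure strategy $\pi$ is described by the stage $j$ at which it stops. Against $\tau_j$ it pays $z+n+\kappa j$, so
\[
\reg_\kappa(\pi)\ge n-\lambda z .
\]

Put $\eta=\rho-1=\rho\lambda\mu$, and define $S_0<S_1<\dots<S_n=1$ by
\[
S_j+\eta=\rho\prod_{i=j+1}^n\Bigl(1+\frac1{n+\lambda i}\Bigr)^{-1}.
\]
For $j=0$, the product tends to $\exp\bigl(-\int_0^1\frac{dx}{1+\lambda x}\bigr)=\kappa\mu$. Hence $S_0\to\rho\kappa\mu-\rho\lambda\mu=\rho\mu>0$. For large $n$, let $\sigma$ draw a stopping stage that is at most $j$ with probability $S_j$. With $S_{-1}=0$,
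\[
\Val(\sigma,\tau_j)=z+j+G_j,\qquad\text{where }G_j=\sum_{i\le j}(S_i-S_{i-1})(n+\kappa i-j).
\]
We have $G_0=nS_0$. For $j\ge1$, the definition of $S_j$ gives
\[
G_j-G_{j-1}=(S_j-S_{j-1})(n+\lambda j)-S_{j-1}=\eta .
\]
Therefore $\Val(\sigma,\tau_j)-\rho\opt(\tau_j)=nS_0-\eta z$ for every $j$.

Taking $z=1$ proves (a). For (b), take $z=n/\lambda$. Then every pure strategy pays at least $\kappa\opt(\tau)$ against some $\tau$. On the other hand, $\reg_\rho(\sigma)=n(S_0-\rho\mu)=o(n)$, while $\opt(\tau)\ge n/\lambda$ for all $\tau$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:threshold}}

\begin{proof}
Along a safe edge, the adversarial value of the history does not increase. Along any edge, its cooperative value does not decrease. So the gap does not increase along safe edges. Since cycles have positive cost, a play that uses only safe edges after $h$ reaches the goal, with payoff at most $\aVal(h)$. Consequently, after a history $h$ of gap at most $g$, the strategy $\pi_g$ always plays $\pi_w$, and $\aVal(h,\pi_g)=\aVal(h)$.

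A pure strategy that is not winning has infinite regret. For a winning pure strategy $\pi$ we use the best-alternative formula (compare~\cite{filiot,hunter16}):
\begin{equation}\label{eq:alt}
\reg(\pi)=\sup\Bigl(\{0\}\cup\{\aVal(h,\pi)-\cVal(h')\}\Bigr).
\end{equation}
Here $h$ ranges over the Sys histories consistent with $\pi$, and $h'$ over the children of $h$ that $\pi$ does not choose. To see ``$\le$'', note that a competing strategy either produces the same play as $\pi$, or first departs from it by moving to some such $h'$. To see ``$\ge$'', let Env lead the play to $h$, cooperate below $h'$, and play adversarially below the child chosen by $\pi$.

(a) Assume that $\pi_g$ is winning, as otherwise $\ell(g)=\infty$. In \eqref{eq:alt} for $\pi_g$, a history of gap greater than $g$ contributes at most $\ell(g)$. Any other history $h$ contributes at most $\aVal(h)-\cVal(h)\le g$.

(b) Suppose that a winning pure strategy $\pi$ agrees with $\pi_c$ at every history that is consistent with $\pi$ and has gap greater than $g$. A play of $\pi_g$ is then consistent with $\pi$ until its gap first becomes at most $g$. This must happen, because $\pi$ is winning and goal states have gap $0$. From that point on, $\pi_g$ is worst-case optimal. Hence $\pi_g$ is winning. Moreover, every history $h$ of gap greater than $g$ that is consistent with $\pi_g$ is consistent with $\pi$, and satisfies
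\begin{equation}\label{eq:compare}
\aVal(h,\pi_g)\le\aVal(h,\pi).
\end{equation}

If $g'<g$ and $\pi_{g'}$ is winning, we may take $\pi=\pi_{g'}$. Then \eqref{eq:compare} gives $\ell(g)\le\ell(g')$.

Now let $\pi$ have regret at most $g$. If $\pi$ differed from $\pi_c$ at a consistent history $h$ of gap greater than $g$, then \eqref{eq:alt} would give $\reg(\pi)\ge\aVal(h)-\cVal(h)>g$. So \eqref{eq:compare} applies to $\pi$, and with \eqref{eq:alt} it gives $\ell(g)\le\reg(\pi)\le g$.

(c) A winning strategy wins from every history consistent with it, so only admissibility needs proof. Suppose that $\pi'$ is at least as good as $\pi_g$ against all Env strategies. Fix $\tau$ for which their plays differ, and let $h$ be the last common history. Env can act independently below the two children that they choose. Hence
\begin{equation}\label{eq:dom}
\aVal(h)\le\aVal(h,\pi')\le\cVal(h,\pi_g).
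\end{equation}

Suppose that $\gap(h)>g$. Let Env follow cheapest paths together with $\pi_c$, up to the first history $h^*$ of gap at most $g$. Then $\cVal(h^*)=\cVal(h)$, and so
\[
\cVal(h,\pi_g)\le\aVal(h^*)\le\cVal(h)+g<\aVal(h).
\]
This contradicts \eqref{eq:dom}.

So $\gap(h)\le g$. Then $\cVal(h,\pi_g)\le\aVal(h,\pi_g)=\aVal(h)$, and equality holds throughout \eqref{eq:dom}. By the choice of $\pi_w$, every play that continues $h$ by safe edges has payoff exactly $\aVal(h)$. The adversarial value is therefore constant along such plays. The first unsafe edge would raise it above $\aVal(h)=\aVal(h,\pi')$, so $\pi'$ uses only safe edges after $h$. Thus both strategies pay $\aVal(h)$ against $\tau$, and $\pi'$ is never strictly better than $\pi_g$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:synth}}

\begin{proof}
Let a pure strategy have finite regret $g$. The set $\Gamma$ contains $0$, so it has a largest element $g'\le g$. Then $\pi_{g'}=\pi_g$ and $\ell(g')=\ell(g)$, and Lemma~\ref{lem:threshold}(b) gives $\max\{g',\ell(g')\}\le g$. By Lemma~\ref{lem:threshold}(a), the returned strategy therefore has regret $\Rp$. This number is finite, since $\reg(\pi_w)\le\aVal(h_0)$. So the returned strategy is winning, and it is admissible winning by Lemma~\ref{lem:threshold}(c). The factor $\ee$ follows from Lemma~\ref{lem:standard} and Corollary~\ref{cor:main}(a).

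For nonnegative costs, the adversarial values of all states are computed in $O((|V|+|E|)\log|V|)$ operations by the two-player extension of Dijkstra's algorithm~\cite{khachiyan}. Two ordinary runs of Dijkstra's algorithm give $\cVal$, $\pi_c$ and $\pi_w$.

To evaluate $\ell(g)$, form the subgraph reachable under $\pi_g$. If it has a cycle, then $\ell(g)=\infty$. Otherwise the numbers $\aVal(v,\pi_g)$ are longest-path lengths in an acyclic graph. So one evaluation takes $O(|V|+|E|)$ operations.

Since $\ell$ is nonincreasing and $\ell(\max\Gamma)=0$, binary search finds the least $g\in\Gamma$ with $\ell(g)\le g$. Either this element or its predecessor minimizes $\max\{g,\ell(g)\}$. The search uses $O(\log|V|)$ evaluations.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

\begin{proof}
We reduce from quantified subset sum, which is PSPACE-complete~\cite{travers,fearnley} and was also used for cost problems in Markov decision processes~\cite{haase}. An instance consists of natural numbers $T$ and $x_i^0,x_i^1$ for $1\le i\le n$, written in binary, together with quantifiers $Q_i\in\{\exists,\forall\}$. Let $\chi_0(b)$ be $1$ if $b=0$, and $0$ otherwise. Let $\chi_i(b)$ be the maximum (if $Q_i=\exists$) or the minimum (if $Q_i=\forall$) of $\chi_{i-1}(b-x_i^0)$ and $\chi_{i-1}(b-x_i^1)$. The question is whether $\chi_n(T)=1$.

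\paragraph{Step 1: circuits.}
A \emph{circuit} is an acyclic graph of Sys and Env states with integer edge costs. We call its sinks \emph{exits}. Write $x^+=\max\{x,0\}$, and assign a function $f_v$ to each state $v$. At an exit, $f_v(b)=b^+$. At a Sys state, $f_v(b)$ is the sum of $f_u(b-C)$ over the edges $(v,u)$, where $C$ is the cost of the edge. At an Env state, it is the maximum of these numbers. By induction,
\begin{equation}\label{eq:paths}
f_v(b)=\max_\tau\sum_{\xi}\bigl(b-\mathrm{cost}(\xi)\bigr)^+,
\end{equation}
where $\xi$ ranges over the paths from $v$ to an exit that are consistent with $\tau$. Sums, maxima and shifts of circuit functions need only constantly many new states.

Let $J$ be a power of two greater than $T+\sum_i(x_i^0+x_i^1)$. A chain of $\log_2J$ binary Sys choices computes $S(b)=\sum_{x=0}^{J-1}(b-x)^+$. Put
\begin{align*}
p_0(b)&=2S(b+J)+2S(b-1)+2b^+,\\
f_0(b)&=2S(b+J)+2S(b-1)+(b+1)^++(b-1)^+ .
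\end{align*}
For integers $|b|\le J$, we have $p_0(b)=(b+J)(b+J+1)$ and $f_0(b)=p_0(b)+\chi_0(b)$.

Given $f_{i-1}$ and $p_{i-1}$, write $f^a(b)=f_{i-1}(b-x_i^a)$ and $p^a(b)=p_{i-1}(b-x_i^a)$ for $a=0,1$. Define
\begin{align*}
p_i&=p^0+p^1, & f_i&=\max\{f^0+p^1,\ p^0+f^1\} &&\text{if }Q_i=\exists,\\
p_i&=p^0+p^1+(b+J+1)^+, & f_i&=\max\{f^0+f^1+(b+J)^+,\ p_i\} &&\text{if }Q_i=\forall .
\end{align*}
Consider the integers with $|b|\le J-\sum_{l\le i}(x_l^0+x_l^1)$. By induction, on this range $f_i=p_i+\chi_i$, and $p_i$ is a quadratic polynomial whose coefficients are computable in polynomial time. So we obtain a circuit of polynomial size whose value at $T$ is $p+\chi_n(T)$, for a known integer $p$.

Insert forced moves so that all paths have the same length. Then add one constant to all edge costs, to make them nonnegative. This only shifts the argument $T$ to a known integer $b_0\ge0$.

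Let $N\ge2$ be a power of two that is at least the number of paths. Add a new initial Sys state, with free edges to the circuit and to a gadget of Sys states. The gadget has $N$ \emph{padding paths}, each of cost exactly $b_0$, and it contributes $0$ at the argument $b_0$. So the value of the enlarged circuit at $b_0$ is
\[
f=p+\chi_n(T).
\]
Let $\Lambda\ge1$ be an integer bound on all path costs, so that $b_0\le\Lambda$ and $f\le N\Lambda$.

\paragraph{Step 2: the game.}
Put $L=4N^2\Lambda^2$ and $L_0=L-L/N\ge b_0$. Sys either goes to the goal at cost $L_0$, or enters the enlarged circuit. At each exit, Env moves to the goal, either for free or at cost $L$. We claim that
\begin{equation}\label{eq:sandwich}
L_0-b_0+\frac fN\ \le\ \Rr\ \le\ L_0-b_0+\frac fN+\frac1{4N}.
\end{equation}

For the lower bound, let $\tau^*$ attain the maximum in \eqref{eq:paths} at $b_0$. At most $N$ paths consistent with $\tau^*$ cost less than $b_0$. Take all of them, and add padding paths until there are exactly $N$. Their mean cost is $b_0-f/N$. Let Env follow $\tau^*$, make one of these $N$ paths free, chosen uniformly at random, and charge $L$ on every other path. Every pure strategy, and hence every randomized strategy, then pays at least $L_0$ on average. The best response pays at most $b_0-f/N$ on average. So one of these $N$ Env strategies witnesses the bound.

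For the upper bound, let Sys enter the circuit with probability $f/L$. At a Sys state $v$, having spent $x$, it takes an edge $(v,u)$ of cost $C$ with probability proportional to $f_u(b_0-x-C)$. If all these numbers are zero, it moves arbitrarily. By induction, along any path of cost $x$ to a state $v$, the product of the probabilities of the Sys moves is at least $f_v(b_0-x)/L$.

Fix $\tau$, and let $\gamma$ be the probability that the play takes a free exit. The expected payoff is at most
\[
\Bigl(1-\frac fL\Bigr)L_0+\frac fL(L+\Lambda)-L\gamma\ \le\ L_0+\frac fN+\frac1{4N}-L\gamma .
\]
If the best response takes a free path of cost $x$, then $L\gamma\ge b_0-x$. Otherwise it pays $L_0\ge b_0$. In both cases $L\gamma+\opt(\tau)\ge b_0$. This proves \eqref{eq:sandwich}.

By \eqref{eq:sandwich}, $\chi_n(T)=0$ if and only if $\Rr\le L_0-b_0+(p+\frac12)/N$. Since PSPACE is closed under complement, the decision problem is PSPACE-hard. After multiplying all costs by $4N$, the values of $\Rr$ in the two cases differ by at least $3$. So additive error $1$ suffices to tell them apart.

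Finally, insert forced moves so that the players alternate and all plays have the same length, and so that each Env cost is paid on a forced Sys move. Then add $1$ to the cost of every Sys edge. This adds the same constant to every play and leaves the regret unchanged.
\end{proof}

\end{document}
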